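\documentclass{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dc}{\mathtt{d}}
\newcommand{\db}{\mathtt{d}_{\leq}}
\newcommand{\fun}{\Rightarrow}
\newcommand{\iffo}{\Leftrightarrow}
\newcommand{\ff}{\mathbf{ff}}
\newcommand{\eqv}{=_{\lambda}}
\newcommand{\injl}[2]{[#1,{:}\,#2]}
\newcommand{\injr}[2]{[{:}\,#1,#2]}
\newcommand{\case}[2]{[#1\,?\,#2]}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\no}{{\sim}}
\DeclareMathOperator{\El}{El}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\newcommand{\rl}[3]{(\mathit{#1})\;\dfrac{#2}{#3}}

\theoremstyle{definition}
\newtheorem*{property}{Property}
\newtheorem{law}{Law}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{The consistent negation and casting axioms of a type system\\
with lambda-typed lambda-expressions}
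\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a set-theoretic semantics for Weber's lambda-typed system $\dc$ and for its extension $\db$ by bounded polymorphism.
Weber proved $\dc$ consistent in the empty context and left open what happens under his axiom schemes for negation and casting.
For both systems we decide this for every choice of these schemes and of the five reduction rules by which negation acts trivially.
In particular, classical negation together with casting is consistent exactly when all five rules are dropped.
Adding either of his two substitution schemes to the casting schemes gives a contradiction, even without negation axioms.
The semantics also shows that all valid expressions of $\db$ are strongly normalizing, without the earlier restriction on case distinctions, and that in both systems no type $[x:a]x$ has an element in the empty context.
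The metatheory is ZFC.
\end{abstract}

\section{Introduction}

\subsection{Overview of this document}
The rest of this section explains the problem and the ideas informally.
The calculi, their axioms and the semantics are defined in Section~\ref{s.def}.
Section~\ref{s.ex} gives the examples of models that we need.
The results are stated and proved in Section~\ref{s.prop}, and Section~\ref{s.rel} relates them to earlier work.

\subsection{Overview of the problem}
The system $\dc$ of Weber~\cite{W20,W24} belongs to the Automath tradition, in which one binder $[x:a]b$ serves both as $\lambda$-abstraction and as dependent product.
It has a constant $\tau$ with $\tau:\tau$, strong existential abstractions, products, sums, and a negation that reduces by the De Morgan laws.
Every expression can be used both as an element and as a type.
The final result of its metatheory is that falsehood, $\ff:=[x:\tau]x$, has no element in the empty context.
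In the most recent version~\cite{W24} this result has three limitations.

\begin{itemize}
\item
Classical reasoning in $\dc$ needs axiom schemes for negation, and quantification over compound propositions needs schemes that cast an expression to the type $\tau$.
Consistency under these schemes is left open \cite[Sections 4.11, 5.1, 5.2]{W24}.
Weber does point out that the negation schemes conflict with the reduction rules $\nu_6,\dots,\nu_{10}$ \cite[Section 3.1]{W24}.
\item
It is left open whether $[x:a]x$ is empty for every closed valid $a$ \cite[Section 4.11]{W24}.
\item
For the polymorphic system $\db$, normalization and consistency are obtained only after a side condition is added to the typing rule for case distinctions \cite[Appendix D]{W24}.
\end{itemize}
We remove all three.
The main result, Law~\ref{main}, lists exactly which combinations of Weber's schemes and of the rules $\nu_6,\dots,\nu_{10}$ are consistent, both in $\dc$ and in unrestricted $\db$.

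\subsection{Core concepts}
We interpret an expression by a set-theoretic function carrying a tag.
The function describes the expression as an element.
The tag says how to compute, from the same function, the set $\El(v)$ of elements that the value $v$ has as a type.
Typing is read as $u\in\El(v)$.
Since $\El(v)$ is not a constituent of $v$, nothing prevents $v\in\El(v)$.
Negation exchanges the tags $\forall$ and $\exists$.
Different choices of atomic values then give consistency, normalization, and the emptiness of $[x:a]x$.

The inconsistency of the substitution schemes is a variant of Girard's paradox, with one additional obstacle.
The formal definition of the schemes \cite[Appendix A]{W24} lets us cast only expressions whose type is closed.
For variables $p,q:\tau$ the implication $[p\fun q]$ has the open type $[p\fun\tau]$, so it cannot be cast.
We show that every \emph{monotone} predicate has an equivalent form that can be cast.
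From this we build a type of propositions on which the paradox can be carried out.

\section{Definition of the calculi and their models}\label{s.def}

\subsection{Expressions and reduction}
Definitions~\ref{d.exp} to~\ref{d.ax} follow~\cite{W24}, except that we make the rules $\nu_6,\dots,\nu_{10}$ optional and also consider axioms with parameters.

\begin{definition}[Expression]\label{d.exp}
An expression is a variable $x$, an application $(a\,b)$, a projection $a.1$ or $a.2$, a negation $\neg a$, or one of the following \emph{constructions}:
\begin{center}
\begin{tabular}{ll}
$\tau_n$ \ ($n\geq0$, $\tau:=\tau_0$) & constants\\
$[x:a]b$, \ $[x!a]b$ & universal and existential abstraction, jointly $\oplus_x(a,b)$\\
$[a,b]$, \ $[a+b]$ & product and sum, jointly $[a\oplus b]$\\
$[x\doteq a,b:c]$, \ $[x\doteq a^e,b:c]$ & protected definitions ($x$ is bound in $c$ only)\\
$\injl{a}{b}$, \ $\injr{a}{b}$, \ $\case{a}{b}$ & injections and case distinction.
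\end{tabular}
\end{center}
The system $\dc$ uses only $\tau$ and the first form of protected definition.
The system $\db$ uses all $\tau_n$ and the second form.
Expressions are taken up to renaming of bound variables, and $a[b/x]$ is substitution.
We write $[a\fun b]$ for $[x:a]b$ with $x$ not free in $b$.
Application associates to the left.
\end{definition}

\begin{definition}[Reduction]
The \emph{dual} $w^*$ of a construction $w$ is given by
\[
[a,b]^*=[\neg a+\neg b],\quad [a+b]^*=[\neg a,\neg b],\quad
([x:a]b)^*=[x!a]\neg b,\quad ([x!a]b)^*=[x:a]\neg b,
\]
and by $w^*=w$ in all other cases. The reduction rules are
\begin{gather*}
(\beta)\quad (\oplus_x(a,b)\;c)\to b[c/x],\qquad
(\case{a}{b}\,\injl{c}{d})\to(a\,c),\qquad
(\case{a}{b}\,\injr{c}{d})\to(b\,d),\\
(\pi)\quad [a_1\oplus a_2].i\to a_i,\qquad
[x\doteq a_1,a_2:c].i\to a_i,\qquad [x\doteq a_1^e,a_2:c].i\to a_i,\\
(\nu_1)\quad\neg\neg a\to a,\qquad\qquad
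(\nu_2,\dots,\nu_{10})\quad\neg w\to w^*.
\end{gather*}
Here $\nu_2,\dots,\nu_5$ are the four cases with $w^*\neq w$.
The rules $\nu_6,\dots,\nu_{10}$ are, in this order, the cases of a constant, a protected definition, a left injection, a right injection, and a case distinction.

Given $R\subseteq\{6,\dots,10\}$, we admit $\beta$, $\pi$, $\nu_1,\dots,\nu_5$ and the $\nu_i$ with $i\in R$, at any position of an expression.
The equivalence relation they generate is $\eqv$.
\end{definition}

\subsection{Typing and axioms}

\begin{definition}[Typing]
A context $\Gamma$ is a list of declarations $x:a$ of distinct variables.
An expression $a$ is \emph{valid}, written $\Gamma\vdash a$, if $\Gamma\vdash a:e$ for some $e$.
The calculus $\dc^R$ has the rules of Table~\ref{t.d}, with $n=0$.
The calculus $\db^R$ has the rules of Tables~\ref{t.d} and~\ref{t.db}, where (\emph{def}) now introduces $[x\doteq a^b,c:d]$.
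Weber's $\dc$ and $\db$ are the case $R=\{6,\dots,10\}$.
\end{definition}

\begin{table}[htb]
\small
\begin{gather*}
(\mathit{ax})\;\vdash\tau_n:\tau_n\qquad
\rl{start}{\Gamma\vdash a}{\Gamma,x:a\vdash x:a}\qquad
\rl{weak}{\Gamma\vdash a:b\quad\Gamma\vdash c}{\Gamma,x:c\vdash a:b}\qquad
\rl{neg}{\Gamma\vdash a:b}{\Gamma\vdash\neg a:b}\\[1mm]
\rl{conv}{\Gamma\vdash a:b\quad b\eqv c\quad\Gamma\vdash c}{\Gamma\vdash a:c}\qquad
\rl{abs}{\Gamma,x:a\vdash b:c}{\Gamma\vdash\oplus_x(a,b):[x:a]c}\\[1mm]
\rl{appl}{\Gamma\vdash a:[x:c]d\quad\Gamma\vdash b:c}{\Gamma\vdash(a\,b):d[b/x]}\qquad
\rl{def}{\Gamma\vdash a:b\quad\Gamma\vdash c:d[a/x]\quad\Gamma,x:b\vdash d}{\Gamma\vdash[x\doteq a,c:d]:[x!b]d}\\[1mm]
\rl{ch_I}{\Gamma\vdash a:[x!b]c}{\Gamma\vdash a.1:b}\qquad
\rl{ch_B}{\Gamma\vdash a:[x!b]c}{\Gamma\vdash a.2:c[a.1/x]}\qquad
\rl{pr}{\Gamma\vdash a:[b_1,b_2]}{\Gamma\vdash a.i:b_i}\\[1mm]
\rl{prsu}{\Gamma\vdash a:c\quad\Gamma\vdash b:d}{\Gamma\vdash[a\oplus b]:[c,d]}\qquad
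\rl{inj_L}{\Gamma\vdash a:b\quad\Gamma\vdash c}{\Gamma\vdash\injl{a}{c}:[b+c]}\qquad
\rl{inj_R}{\Gamma\vdash a:b\quad\Gamma\vdash c}{\Gamma\vdash\injr{c}{a}:[c+b]}\\[1mm]
\rl{case}{\Gamma\vdash a_1:[c_1\fun d]\quad\Gamma\vdash a_2:[c_2\fun d]\quad\Gamma\vdash d}{\Gamma\vdash\case{a_1}{a_2}:[[c_1+c_2]\fun d]}
\end{gather*}
\caption{Typing rules.}\label{t.d}
\end{table}

\begin{table}[htb]
\small
\begin{gather*}
\rl{inc}{\Gamma\vdash a:b\quad\Gamma\vdash b\leq c}{\Gamma\vdash a:c}\qquad
\rl{refl}{\Gamma\vdash a}{\Gamma\vdash a\leq a}\qquad
\rl{emb}{\Gamma\vdash a<\tau_n}{\Gamma\vdash a\leq\tau_n}\\[1mm]
\rl{abs_{\leq}}{\Gamma,x:a\vdash b\leq c}{\Gamma\vdash\oplus_x(a,b)\leq\oplus_x(a,c)}\qquad
\rl{prsu_{\leq}}{\Gamma\vdash a\leq b\quad\Gamma\vdash c\leq d}{\Gamma\vdash[a\oplus c]\leq[b\oplus d]}\\[1mm]
\rl{ord}{\Gamma\vdash\tau_m\quad\Gamma\vdash\tau_n\quad m<n}{\Gamma\vdash\tau_m<\tau_n}\qquad
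\rl{typ}{\Gamma\vdash a:b\quad\Gamma\vdash b<\tau_n}{\Gamma\vdash a<\tau_n}\\[1mm]
\rl{abs_<}{\Gamma\vdash a<\tau_n\quad\Gamma,x:a\vdash b<\tau_n}{\Gamma\vdash\oplus_x(a,b)<\tau_n}\qquad
\rl{bin_<}{\Gamma\vdash a<\tau_n\quad\Gamma\vdash b<\tau_n}{\Gamma\vdash w<\tau_n}\\[1mm]
\rl{def_<}{\Gamma\vdash a<\tau_n\quad\Gamma\vdash b<\tau_n\quad\Gamma\vdash c<\tau_n\quad\Gamma,x:b\vdash d<\tau_n}{\Gamma\vdash[x\doteq a^b,c:d]<\tau_n}
\end{gather*}
\caption{Additional rules of $\db$. Within one rule, $\oplus$ denotes one operator. In $(\mathit{bin}_<)$, $w$ is the product, the sum, or an injection formed from $a$ and $b$.}\label{t.db}
\end{table}

\begin{definition}[Axiom schemes]\label{d.ax}
An axiom is a declaration of a variable indexed by expressions.
There are two \emph{negation schemes}, three \emph{casting schemes} and two \emph{substitution schemes} (Weber writes $()$ for our $C$):
\begin{align*}
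\neg^+_{a,b}&:[[a+b]\fun[\neg a\fun b]],\qquad
\neg^-_{a,b}:[[\neg a\fun b]\fun[a+b]],\\
C_a&:[a\fun\tau],\qquad
C^+_a:[x:a][x\fun(C_a\,x)],\qquad
C^-_a:[x:a][(C_a\,x)\fun x],\\
C^{++}_{a,b}&:[x:a][y:[x\fun b]][z:x][(y\,z)\fun(y\,(C^-_a\,x\,(C^+_a\,x\,z)))],\\
C^{--}_{a,b}&:[x:a][y:[x\fun b]][z:x][(y\,(C^-_a\,x\,(C^+_a\,x\,z)))\fun(y\,z)].
\end{align*}
A set $S$ of schemes is \emph{admissible} if it contains every scheme mentioned in the type of one of its members.
This is no restriction, since a scheme cannot be declared without those it mentions.
We call $S$ \emph{inconsistent} if $\Gamma\vdash e:\ff$ for some $e$ and some context $\Gamma$ of instances of schemes in $S$.
The indices of an instance may mention axioms declared earlier.

More generally, an instance may have \emph{parameters} $y_1:e_1,\dots,y_m:e_m$.
Its type is then prefixed by $[y_1:e_1]\cdots[y_m:e_m]$, and its indices may mention the $y_i$.
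The axioms named in its scheme carry the same parameters and are applied to $y_1,\dots,y_m$.
\end{definition}

\subsection{Frames and interpretation}

\begin{definition}[Value]
Let $A$ be a set of \emph{atoms}, two distinct members of which are named $1$ and $2$, and let $J\subseteq A$.
The \emph{tags} are two further symbols $\forall,\exists$ and the members of $J$.
The \emph{values} form the least class containing the atoms and all \emph{compound values} $(h,f)$, where $h$ is a tag and $f$ is a function from a set of values to values.
Atoms are distinct from compound values.
In the \emph{total variant} of this definition, $f$ must be nonempty.

The \emph{head} of $(h,f)$ is $h$, and an atom is its own head.
Atoms have \emph{height} $0$.
The height of $(h,f)$ is the least positive ordinal above the heights of all members of $\dom f\cup\ran f$.
We write $\pr{u}{v}$ for the function $\{1\mapsto u,\,2\mapsto v\}$.
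We put $(h,f)\cdot u:=f(u)$ for $u\in\dom f$, and leave $\cdot$ undefined otherwise.
\end{definition}

\begin{definition}[Frame]
Suppose we are also given atoms $\tau\in A$ and $j\in J$, an involution $\neg$ of $A$ that preserves $J$, and a set of values $\El(k)$ for each atom $k$, with $\El(k)\subseteq J$ for $k\in J$.
Extend $\neg$ and $\El$ by recursion on height, where $k\in J$:
\begin{align*}
\neg(\forall,f)&=(\exists,\neg\circ f),&
\El(\forall,f)&=\{(h,g)\mid h\text{ a tag},\ g\in\textstyle\prod_{u\in\dom f}\El(f(u))\},\\
\neg(\exists,f)&=(\forall,\neg\circ f),&
\El(\exists,f)&=\{(l,\pr{u}{v})\mid l\in J,\ u\in\dom f,\ v\in\El(f(u))\},\\
\neg(k,f)&=(\neg k,f),&
\El(k,f)&=\{(l,f)\mid l\in\El(k)\}.
\end{align*}
These data form a \emph{frame} if $\tau\in\El(\tau)$ and $\El(k)$ is closed under $\neg$ for every atom $k$.
A value $v$ is \emph{true} if $\El(v)\neq\emptyset$.
A frame is \emph{total} if it uses the total variant of values and all its atoms are true.

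For $\db$, atoms $\tau_1,\tau_2,\dots$ are designated as well.
A frame \emph{respects} $R$ if $\neg\tau_n=\tau_n$ for all designated $\tau_n$ when $6\in R$, and $\neg j=j$ when $R$ meets $\{7,\dots,10\}$.
\end{definition}

\begin{definition}[Interpretation]
A \emph{valuation} $\rho$ maps variables to values.
The partial interpretation $\sem{a}_\rho$ is defined on all expressions by the following clauses. We omit $\rho$ where it does not change.
\begin{gather*}
\sem{\tau_n}=\tau_n,\quad\ \sem{x}=\rho(x),\quad\ \sem{\neg a}=\neg\sem{a},\quad\
\sem{(a\,b)}=\sem{a}\cdot\sem{b},\quad\ \sem{a.i}=\sem{a}\cdot i,\\
\sem{[x:a]b}=(\forall,f),\quad\sem{[x!a]b}=(\exists,f),\quad
\text{where }\dom f=\El\sem{a},\ f(u)=\sem{b}_{\rho[x\mapsto u]},\\
\sem{[a,b]}=(\forall,\pr{\sem a}{\sem b}),\qquad
\sem{[a+b]}=(\exists,\pr{\sem a}{\sem b}),\\
\sem{\injl{a}{b}}=(j,\pr{1}{\sem a}),\qquad
\sem{\injr{a}{b}}=(j,\pr{2}{\sem b}),\\
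\sem{[x\doteq a,b:c]}=\sem{[x\doteq a^e,b:c]}=(j,\pr{\sem a}{\sem b}),\qquad
\sem{\case{a_1}{a_2}}=(j,g).
\end{gather*}
In the last clause $\sem{a_i}=(h_i,f_i)$ must be compound, and $g$ is the function $(k,\pr{i}{u})\mapsto f_i(u)$, for $k\in J$, $i\in\{1,2\}$, $u\in\dom f_i$.

Every clause requires all immediate subexpressions outside the scope of its binder to be defined, including those whose value it ignores.
For an abstraction, every $f(u)$ must be defined.
For a protected definition, $\sem{c}_{\rho[x\mapsto u]}$ must be defined for $u=\sem a$ in the first form, and for all $u\in\El\sem e$ in the second.

We write $\rho\models\Gamma$ if $\rho(x)\in\El\sem{a}_\rho$ for each declaration $x:a$ of $\Gamma$.
An assertion about $\sem{a}_\rho$ always includes that it is defined.
\end{definition}

\section{Examples}\label{s.ex}

\subsection{Four finite frames}
In the following frames $J=A$.
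In the first three, $\neg$ exchanges $\top$ and $\bot$ and fixes $\ast$, and $1:=\top$, $2:=\bot$.
Their true atoms $k$ have $\El(k)=A$.
\begin{center}
\begin{tabular}{cccccc}
frame & $A$ & true atoms & $\tau$ & $j$ & respects\\\hline
$\mathcal B$ & $\{\top,\bot\}$ & $\top$ & $\top$ & $\top$ & $R=\emptyset$\\
$\mathcal K$ & $\{\top,\bot,\ast\}$ & $\top$ & $\top$ & $\ast$ & every $R$ with $6\notin R$\\
$\mathcal P$ & $\{\top,\bot,\ast\}$ & $\top,\ast$ & $\ast$ & $\ast$ & every $R$
\end{tabular}
\end{center}
For instance, in $\mathcal B$ the expression $[x:\tau]x$ denotes $(\forall,\mathrm{id}_A)$.
As an element, this value lies in $\El\sem{[\tau\fun\tau]}$.
As a type it is empty, because $\El(\bot)=\emptyset$.

The fourth frame $\mathcal G$ is total.
It has $A=\{1,2,o_1,o_2,o_3\}$ and $\tau=j=1$, and $\neg$ fixes every atom.
We put $\El(1)=\El(2)=A$ and $\El(o_i)=\{o_1,o_2,o_3\}\setminus\{o_i\}$.
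It respects every $R$.

\subsection{Frames for bounded polymorphism}

\begin{definition}[Tower]
Let $\mathcal F$ be one of the four frames above, with set of atoms $J$.
Its \emph{tower} $\mathcal F^\omega$ has the same tags and additional atoms $\tau_n$ for $n\geq1$.
If $\neg\tau=\tau$, put $\neg\tau_n=\tau_n$.
Otherwise add further atoms $\neg\tau_n$ with $\El(\neg\tau_n)=\emptyset$.
Let $U_0=J=\El(\tau_0)$, and for $n\geq1$ let
\begin{gather*}
U_{n,0}=U_{n-1},\qquad
U_{n,r+1}=U_{n,r}\cup\{\text{values }(h,f)\mid\dom f\cup\ran f\subseteq U_{n,r}\},\\
\El(\tau_n)=U_n=\{\tau_n,\neg\tau_n\}\cup\bigcup_{r<\omega}U_{n,r}.
\end{gather*}
The tower $\mathcal G^\omega$ uses the total variant of values.
\end{definition}

\begin{law}[Closure of the stages]\label{tower}
If $v$ belongs to one of the sets $U_{n,r}$ or $U_n$, then that set contains $\neg v$ and includes $\El(v)$.
Hence $\mathcal F^\omega$ is a frame. It respects the same $R$ as $\mathcal F$, and $\mathcal G^\omega$ is total.
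\end{law}
\begin{proof}
By induction along the construction. The claim holds for $U_0$.
Let $v=(h,f)$ with $\dom f\cup\ran f\subseteq U_{n,r}$.
By the inductive hypothesis and $1,2\in U_{n,r}$, both $\neg v$ and each member of $\El(v)$ have the form $(h',g)$ with $\dom g\cup\ran g\subseteq U_{n,r}$.
So they lie in $U_{n,r+1}$.
For $U_n$ it remains to note that $\El(\tau_n)$ and $\El(\neg\tau_n)$ are included in $U_n$.
\end{proof}

\section{Properties of the calculi}\label{s.prop}

\subsection{Overview}
We prove the following for each $R\subseteq\{6,\dots,10\}$, both for $\dc^R$ and for $\db^R$.

\begin{property}[Strong normalization, Law~\ref{sn}]
Every valid expression is strongly normalizing.
\end{property}
\begin{property}[Empty types, Law~\ref{empty}]
There are no $a,b$ with $\vdash b:[x:a]x$ in the empty context.
\end{property}
\begin{property}[Consistency with axioms, Law~\ref{main}]
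An admissible set $S$ is inconsistent if and only if it contains a substitution scheme, or it contains $\neg^+$ and $6\in R$, or it contains both negation schemes and $R\neq\emptyset$.
\end{property}
Weber's consistency theorem for $\dc$ is the case $a=\tau$ of the second property, and the case $S=\emptyset$ of the third, with $R=\{6,\dots,10\}$.

\subsection{Standard facts used in proofs}
By induction on derivations, the free variables of a derivable judgement are declared in its context, and weakening and substitution are admissible.
Moreover, a derivation with context $(\Gamma_1,x:a,\Gamma_2)$ has a proper subderivation of $\Gamma_1\vdash a$, since only (\emph{start}) and (\emph{weak}) introduce declarations.

We use three results on rewriting.
An orthogonal (left-linear and non-overlapping) combinatory reduction system is confluent~\cite{KOR}.
A terminating, locally confluent relation is confluent (Newman).
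The union of two confluent relations whose reflexive-transitive closures commute is confluent (Hindley--Rosen).
For the last two see \cite[Chapter 3]{Bar}.

\subsection{Confluence}
Weber proves confluence for the full set of rules. We need it for every $R$.

\begin{law}[Confluence]\label{cr}
If $a\eqv b$, then $a$ and $b$ have a common reduct.
\end{law}
\begin{proof}
Let $\to_1$ consist of the $\beta$- and $\pi$-steps, and $\to_2$ of the admitted $\nu$-steps.
The rules of $\to_1$ are orthogonal, so $\to_1$ is confluent.

Give $\neg a$ twice the weight of $a$, and give any other expression $1$ plus the weights of its immediate subexpressions.
Each $\to_2$-step lowers the weight.
The only overlaps of $\nu$-rules are $\neg\neg\neg a$, where both steps give $\neg a$, and $\neg\neg w$, where they give $w$ and $\neg w^*$.
In the latter case $\neg w^*\to_2 w^{**}\to_2^* w$.
So $\to_2$ is confluent.

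Suppose $a\to_1b$ and $a\to_2c$. We claim that $b\to_2^*d$ and $c\to_1d$ for some $d$.
No pattern of $\to_1$ contains a negation, and no pattern of $\to_2$ contains an application or a projection.
Hence the two redexes are disjoint, which is the trivial case, or one lies in an instance of a metavariable of the other.
If the $\nu$-redex is the inner one, we obtain $d$ by contracting all its copies in $b$.
If it is the outer one, the inner redex has exactly one copy in $c$, because the $\nu$-rules neither copy, erase nor substitute. Contracting this copy gives $d$.
This proves the claim.
By induction on the number of $\to_2$-steps, and then of $\to_1$-steps, $\to_1^*$ and $\to_2^*$ commute.
\end{proof}

\subsection{Soundness}

\begin{law}[Basic properties of values]\label{val}
In every frame:
\begin{itemize}
\item[$i$:] $\neg$ is an involution that preserves height, and every $\El(v)$ is closed under $\neg$.
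\item[$ii$:] $(\forall,f)$ is true iff all $f(u)$ are true, and $(\exists,f)$ is true iff some $f(u)$ is true. For $k\in J$, $(k,f)$ is true iff $k$ is true.
\item[$iii$:] In a total frame all values are true. In particular, the clauses of the interpretation produce only nonempty functions there.
\end{itemize}
\end{law}
\begin{proof}
Part $i$ is proved by induction on height, and only the closure of $\El(v)$ for compound $v$ needs comment.
Negating a member with head in $J$ changes only its head, and both $J$ and the sets $\El(k)$ are closed under $\neg$.
A member $(h,g)$ with $h\in\{\forall,\exists\}$ occurs only for $v=(\forall,f)$. Then $\neg g(u)\in\El(f(u))$ by the inductive hypothesis.
Part $ii$ follows from the definition of $\El$ and the axiom of choice.
Part $iii$ follows from $ii$ by induction on height.
\end{proof}

\begin{law}[Substitution and reduction]\label{red}
In a frame that respects $R$:
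\begin{itemize}
\item[$i$:] $\sem a_\rho$ depends only on the values of the free variables of $a$.
If $\sem b_\rho=u$, then $\sem{a[b/x]}_\rho$ and $\sem a_{\rho[x\mapsto u]}$ are both undefined or are equal.
\item[$ii$:] If $\sem a_\rho$ is defined and $a\to b$, then $\sem b_\rho=\sem a_\rho$.
\item[$iii$:] If $a\eqv b$ and both are defined under $\rho$, then $\sem a_\rho=\sem b_\rho$.
\end{itemize}
\end{law}
\begin{proof}
Part $i$ is a structural induction on $a$. For $ii$ we first consider steps at the root.
\begin{itemize}
\item[$\beta$:] If $\sem{(\oplus_x(a,b)\,c)}$ is defined, it is $\sem b_{\rho[x\mapsto\sem c]}$, which is $\sem{b[c/x]}$ by $i$.
If $\sem{(\case ab\,\injl cd)}$ is defined, it is $g(j,\pr1{\sem c})=\sem a\cdot\sem c$. The right injection is symmetric.
\item[$\pi$:] We have $(h,\pr{u_1}{u_2})\cdot i=u_i$.
\item[$\nu$:] The rule $\nu_1$ holds by Law~\ref{val}($i$), and $\nu_2,\dots,\nu_5$ hold by the definition of $\neg$. The rule $\nu_6$ follows from $\neg\tau_n=\tau_n$, and $\nu_7,\dots,\nu_{10}$ follow from $\neg j=j$.
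\end{itemize}
For a step inside a subexpression, the inductive hypothesis shows that every value consulted by the relevant clause stays defined and unchanged.
Part $iii$ follows from $ii$ and Law~\ref{cr}.
\end{proof}

\begin{law}[Soundness]\label{sound}
Interpret $\dc^R$ in a frame that respects $R$, or $\db^R$ in a tower that respects $R$.
\begin{itemize}
\item[$i$:] If $\Gamma\vdash a:b$, then $\sem a_\rho\in\El\sem b_\rho$ for all $\rho\models\Gamma$.
\item[$ii$:] If $\Gamma\vdash a\leq b$, then $\El\sem a_\rho\subseteq\El\sem b_\rho$ for all $\rho\models\Gamma$.
\item[$iii$:] If $\Gamma\vdash a<\tau_n$, then $n\geq1$ and there is an $r$ such that $\sem a_\rho\in U_{n,r}$ for all $\rho\models\Gamma$.
\end{itemize}
\end{law}
\begin{proof}
By simultaneous induction on derivations. Let $\rho\models\Gamma$.
If a premise has the context $(\Gamma,x:a)$, then $\sem a_\rho$ is defined, by the inductive hypothesis for the subderivation of $\Gamma\vdash a$.
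The hypothesis for that premise then applies to $\rho[x\mapsto u]$ for every $u\in\El\sem a_\rho$.
\begin{description}
\item[\normalfont\emph{ax}, \emph{start}, \emph{weak}, \emph{inc}, \emph{refl}:] Immediate.
\item[\normalfont\emph{conv}:] The premises show that $\sem b$ and $\sem c$ are defined. Apply Law~\ref{red}($iii$).
\item[\normalfont\emph{neg}:] Apply Law~\ref{val}($i$).
\item[\normalfont\emph{abs}, \emph{prsu}:] The element denotes some $(h,g)$ and the type some $(\forall,f)$, with $\dom g=\dom f$. The premises give $g(u)\in\El(f(u))$ for all $u$ in this domain.
\item[\normalfont\emph{appl}, \emph{pr}:] If $v\in\El(\forall,f)$ and $u\in\dom f$, then $v\cdot u\in\El(f(u))$. Take $u=\sem b$ and use Law~\ref{red}($i$), or take $u=i$.
\item[\normalfont\emph{def}:] By the third premise $\sem{[x!b]d}=(\exists,f)$ is defined. The other premises and Law~\ref{red}($i$) give $\sem a\in\dom f$ and $\sem c\in\El(f(\sem a))$. So the protected definition is defined, in either form, and its value lies in $\El(\exists,f)$.
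\item[\normalfont$\mathit{ch_I}$, $\mathit{ch_B}$:] We have $\sem a=(l,\pr uv)$ with $u\in\El\sem b$ and $v\in\El\sem c_{\rho[x\mapsto u]}$. Here $u=\sem{a.1}$ and $v=\sem{a.2}$, and Law~\ref{red}($i$) applies.
\item[\normalfont$\mathit{inj_L}$, $\mathit{inj_R}$, \emph{case}:] By definition,
\[
\El\sem{[c_1+c_2]}=\{(l,\pr iu)\mid l\in J,\ i\in\{1,2\},\ u\in\El\sem{c_i}\}.
\]
This settles the injections. In (\emph{case}) we have $\sem{a_i}=(h_i,f_i)$ with $f_i:\El\sem{c_i}\to\El\sem d$. So the function $g$ in the interpretation has the displayed set as its domain and takes values in $\El\sem d$.
\item[\normalfont$\mathit{abs}_\leq$, $\mathit{prsu}_\leq$:] For a fixed domain, $\El(\forall,f)$ and $\El(\exists,f)$ grow with the sets $\El(f(u))$.
\item[\normalfont\emph{emb}, \emph{typ}:] By Law~\ref{tower}, $v\in U_{n,r}$ implies $\El(v)\subseteq U_{n,r}\subseteq\El(\tau_n)$.
\item[\normalfont\emph{ord}:] We have $\tau_m\in U_m\subseteq U_{n,0}$.
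\item[\normalfont$\mathit{abs}_<$, $\mathit{bin}_<$, $\mathit{def}_<$:] Let $r$ be the largest bound supplied by the premises. It does not depend on the valuation. The construction is defined and denotes some $(h,f)$ with $\ran f\subseteq U_{n,r}$. Its domain is $\{1,2\}$ or $\El\sem a$, and is included in $U_{n,r}$ by Law~\ref{tower}. So $r+1$ is a bound for the conclusion.\qedhere
\end{description}
\end{proof}

\begin{remark}[Building valuations]
Let $(\Gamma_1,x:a,\Gamma_2)$ be the context of a derivable judgement and let $\rho\models\Gamma_1$.
Then $\sem a_\rho$ is defined, and $\rho[x\mapsto u]\models(\Gamma_1,x:a)$ for every $u\in\El\sem a_\rho$.
We can therefore satisfy a context one declaration at a time.
\end{remark}

\subsection{Strong normalization}
In this subsection all reduction rules are admitted and the frame is $\mathcal G^\omega$.
We show that every expression that has a value is strongly normalizing.
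The argument is Tait's method, with values in the place of types.

\begin{definition}[Computability]
The relation $a\Vdash v$ is defined by recursion on the height of $v$.
It holds if $a$ is strongly normalizing and every construction $w$ with $a\to^*w$ \emph{fits} $v$.

A constant fits every value.
Any other construction can fit only a compound value $(h,f)$.
We require $h\in\{\forall,\exists\}$ for abstractions, products and sums, and $h\in J$ for the rest.
In addition:
\begin{itemize}
\item For $\oplus_x(b,c)$: $c[s/x]\Vdash f(u)$ whenever $u\in\dom f$ and $s\Vdash u$.
\item For $[b\oplus c]$, $[x\doteq b,c:d]$ and $[x\doteq b^e,c:d]$: $f=\pr{u_1}{u_2}$ with $b\Vdash u_1$ and $c\Vdash u_2$.
\item For $\injl bc$: $f=\pr1u$ with $b\Vdash u$. For $\injr bc$: $f=\pr2u$ with $c\Vdash u$.
\item For $\case{b_1}{b_2}$: $(b_i\,s)\Vdash f(u)$ whenever $u=(k,\pr i{u'})\in\dom f$, $i\in\{1,2\}$ and $s\Vdash u'$.
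\end{itemize}
\end{definition}

\begin{law}[Basic properties of computability]\label{comp}
\leavevmode
\begin{itemize}
\item[$i$:] If $a\Vdash v$ and $a\to b$, then $b\Vdash v$.
\item[$ii$:] If $a$ is not a construction and $b\Vdash v$ whenever $a\to b$, then $a\Vdash v$. In particular $x\Vdash v$ for every variable $x$.
\item[$iii$:] If a construction $w$ fits $v$ and its immediate subexpressions are strongly normalizing, then $w\Vdash v$.
\end{itemize}
\end{law}
\begin{proof}
Parts $i$ and $ii$ are immediate from the definition.
For $iii$, a construction reduces only inside its immediate subexpressions, so $w$ is strongly normalizing.
Such steps preserve fitting, by $i$ and because reduction is stable under substitution.
\end{proof}

\begin{law}[Closure under eliminations and negation]\label{clos}
\leavevmode
\begin{itemize}
\item[$i$:] If $a\Vdash v$, $b\Vdash u$ and $v\cdot u$ is defined, then $(a\,b)\Vdash v\cdot u$.
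\item[$ii$:] If $a\Vdash v$ and $v\cdot i$ is defined, where $i\in\{1,2\}$, then $a.i\Vdash v\cdot i$.
\item[$iii$:] If $a\Vdash v$, then $\neg a\Vdash\neg v$.
\end{itemize}
\end{law}
\begin{proof}
In each part we use Law~\ref{comp}($ii$) and induction on the maximal reduction length of $a$, added in $i$ to that of $b$.
Steps inside $a$ or $b$ are covered by this induction and Law~\ref{comp}($i$).
It remains to consider steps at the root.

\emph{Part $i$.}
If $a$ is an abstraction, it fits $v$, which gives the claim for the contractum.
If $a=\case{a_1}{a_2}$ and $b=\injl cd$, then $b$ fits $u$, so $u=(k,\pr1{u'})$ with $c\Vdash u'$.
Since $a$ fits $v$, we get $(a_1\,c)\Vdash v\cdot u$.
The right injection is symmetric.

\emph{Part $ii$.}
Here $a$ is a product, a sum or a protected definition. It fits $v$, which gives the claim for its $i$-th component.

\emph{Part $iii$.}
We add an outer induction on the height of $v$.
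For $u$ of smaller height, the inductive hypothesis and the step $\neg\neg c\to c$ show that $c\Vdash u$ iff $\neg c\Vdash\neg u$.
Hence, for every construction $w$ and every $v'$ of the same height as $v$,
\begin{equation}\label{dual}
w\text{ fits }v'\quad\text{iff}\quad w^*\text{ fits }\neg v'.
\end{equation}
Indeed, for abstractions, products and sums we apply the preceding equivalence to the components.
In the other cases $w^*=w$, and fitting does not depend on which member of $J$ is the head.

There are two kinds of root step.
If $a$ is a construction, the contractum $a^*$ fits $\neg v$ by (\ref{dual}).
In particular its newly negated components are strongly normalizing; for an abstraction, take $s=x$ and any $u$ in the nonempty domain.
So $a^*\Vdash\neg v$ by Law~\ref{comp}($iii$).
If $a=\neg b$, the contractum $b$ is strongly normalizing.
Whenever $b\to^*w$ for a construction $w$, we have $a\to^*w^*$, so $w^*$ fits $v$.
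By (\ref{dual}) with $v'=\neg v$, $w$ fits $\neg v$.
Thus $b\Vdash\neg v$.
\end{proof}

\begin{law}[Computability law]\label{fund}
Let $\sem a_\rho$ be defined, and let $\theta$ be a simultaneous substitution with $\theta(x)\Vdash\rho(x)$ for all free variables $x$ of $a$.
Then $a\theta\Vdash\sem a_\rho$.
\end{law}
\begin{proof}
By induction on $a$.
Constants and variables are immediate.
Applications, projections and negations follow from Law~\ref{clos}.
For the remaining constructions we use Law~\ref{comp}($iii$).

All immediate subexpressions of $a\theta$ are strongly normalizing by the inductive hypothesis.
For one in the scope of a fresh bound variable $x$, this uses Law~\ref{val}($iii$): the subexpression is defined under at least one $\rho[x\mapsto u]$, and $x\Vdash u$.

An abstraction fits its value by the inductive hypothesis for $\theta[x\mapsto s]$ and $\rho[x\mapsto u]$.
Products, sums, injections and protected definitions fit directly by the inductive hypothesis.
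For $\case{a_1}{a_2}$ we have $a_i\theta\Vdash(h_i,f_i)$.
Law~\ref{clos}($i$) gives $(a_i\theta\;s)\Vdash f_i(u')$ whenever $u'\in\dom f_i$ and $s\Vdash u'$, as required.
\end{proof}

\begin{law}[Strong normalization]\label{sn}
If $\Gamma\vdash a$ in $\dc^R$ or $\db^R$, then $a$ is strongly normalizing.
\end{law}
\begin{proof}
All values of $\mathcal G^\omega$ are true, so there is a $\rho\models\Gamma$.
By Law~\ref{sound}, $\sem a_\rho$ is defined.
Apply Law~\ref{fund} to the identity substitution.
\end{proof}

\subsection{Empty types}
The frames $\mathcal B$, $\mathcal K$, $\mathcal P$ cannot show that $[x:\ff]x$ is empty, since it is vacuously true in them.
We use the symmetry of $\mathcal G$ instead.

\begin{law}[Empty types]\label{empty}
In $\dc^R$ and $\db^R$ there are no $a,b$ with $\vdash b:[x:a]x$.
\end{law}
\begin{proof}
Suppose there are, and work in $\mathcal G^\omega$.
By Law~\ref{sound}, $\sem b=(h_0,g)$, where $g(u)\in\El(u)$ for all $u\in\El\sem a$.
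Every set $\El(v)$ has a member with head in $\{o_1,o_2,o_3\}$.
If $v$ has head $\forall$ or $\exists$, this holds because $\El(v)$ is nonempty and admits every head in $J$.
For the other heads it can be read off the definitions.
Choose such a member $u$ of $\El\sem a$, say with head $o_1$, and let $\eta$ be its height.

Let $s$ exchange $o_2$ and $o_3$ and fix all other atoms and tags.
Define $\chi$ on values by recursion on height.
For an atom $k$, let $\chi k=s(k)$ if $\eta=0$, and $\chi k=k$ otherwise.
For a compound value, let
\[
\chi(h,f)=(h',\{(\chi v,\chi v')\mid(v,v')\in f\}),
\]
where $h'=s(h)$ if $(h,f)$ has height $\eta$, and $h'=h$ otherwise.
By induction, $\chi$ is a height-preserving involution that commutes with $\neg$.
It fixes $1$, $2$, all $\tau_n$, and all values of height below $\eta$.

Next, $\chi$ maps $\El(v)$ onto $\El(\chi v)$, by induction on the height of $v$:
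\begin{itemize}
\item If the head $k$ of $v$ is in $J$, the members of $\El(v)$ arise from $v$ by replacing the head with a member of $\El(k)$. They have the height of $v$, and $s$ maps $\El(k)$ onto $\El(s(k))$.
\item If $v=\tau_n$ with $n\geq1$, each $U_{n,r}$ and $U_n$ is invariant under $\chi$, by induction along its construction.
\item If the head is $\forall$ or $\exists$, use the inductive hypothesis and the fact that $s$ permutes $J$.
\end{itemize}
A structural induction on $c$ now gives $\sem c_{\chi\circ\rho}=\chi\sem c_\rho$ whenever $\sem c_\rho$ is defined.
Here the abstraction clause uses the preceding claim.
The clauses introduce only the heads $\forall$, $\exists$ and $j$, which $s$ fixes, and the function denoted by a case distinction treats all heads $k\in J$ of its arguments alike.

Since $b$ is closed, $\chi\sem b=\sem b$.
Also $\chi u=u$, so $\chi(g(u))=g(\chi u)=g(u)$.
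But $\El(u)$ has just two members, obtained from $u$ by changing the head to $o_2$ or $o_3$, and $\chi$ exchanges them.
This contradicts $g(u)\in\El(u)$.
\end{proof}

\begin{remark}[The empty context is needed]
Under the casting schemes, $[x:\ff]x$ has the element $[x:\ff](C^-_{\ff}\,x\,(x\,(C_{\ff}\,x)))$.
\end{remark}

\subsection{Consistent axioms}
Call a frame \emph{exclusive} if for no atom $k$ both $k$ and $\neg k$ are true.
Call it \emph{exhaustive} if for every atom at least one of them is true.
Then $\mathcal K^\omega$ is exclusive, $\mathcal P^\omega$ is exhaustive, and $\mathcal B^\omega$ is both.

\begin{law}[Satisfying the axioms]\label{sat}
Take a calculus and a frame as in Law~\ref{sound}, where $\El(\tau)$ contains a true atom $\top$ and an atom $\bot$ that is not true.
Let $S$ be admissible and contain no substitution scheme.
Suppose that the frame is exclusive if $\neg^+\in S$, and exhaustive if $\neg^-\in S$.
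Then $S$ is consistent.
\end{law}
\begin{proof}
By Law~\ref{val}($ii$) and induction on height, exclusiveness and exhaustiveness each extend from atoms to all values.
By the same law, the truth of an implication, a sum or a universal abstraction is computed classically.

Suppose $\Gamma\vdash e:\ff$, where $\Gamma$ consists of instances of $S$.
We build $\rho\models\Gamma$ one declaration at a time.
\begin{itemize}
\item[$C$:] Assign $(\forall,f)$, where $f$ maps $u\in\El\sem a$ to $\top$ if $u$ is true and to $\bot$ otherwise.
\item[$C^\pm$:] Under this assignment, $(C_a\,x)$ is true exactly when $x$ is. So both declared types are true, and we assign arbitrary elements of them.
\item[$\neg^+$:] If $\sem{[a+b]}$ and $\neg\sem a$ are true, then $\sem a$ is not true, so $\sem b$ is. Hence the declared type is true.
\item[$\neg^-$:] Suppose $\sem{[\neg a\fun b]}$ is true. Then $\sem{[a+b]}$ is defined, because the declared type is. If $\sem a$ is not true, then $\neg\sem a$ is true, and so is $\sem b$. Hence the declared type is true.
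\end{itemize}
For an instance with parameters, make these choices for each tuple of parameter values and collect them in nested functions tagged $\forall$.
Law~\ref{sound} now makes $\sem\ff$ true. This is impossible, since $\bot\in\El(\tau)$.
\end{proof}

The method also applies to theories formalized in \cite[Sections 3.4, 3.6, 3.9]{W24}.
The context \emph{Equality} declares a $\tau$-valued equivalence relation $=_X$ on each $X:\tau$, preserved by functions.
The context \emph{Naturals} declares $N:\tau$ with zero, successor, addition and multiplication, their Peano axioms, and induction for all $P:[N\fun\tau]$.
The context \emph{Sets} declares $\mathbb P:[\tau\fun\tau]$, a $\tau$-valued membership relation between $X$ and $(\mathbb P\,X)$, and comprehension terms with their two laws for all $P:[X\fun\tau]$.

\begin{law}[Classical arithmetic with sets]
In $\dc^{\emptyset}$, no context made of \emph{Equality}, \emph{Naturals}, \emph{Sets} and instances of the negation and casting schemes yields an element of $\ff$.
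\end{law}
\begin{proof}
Extend $\mathcal B$, keeping $J=\{\top,\bot\}$, to the least set $A$ with new atoms $\tau,\neg\tau,N,\neg N$ and with new atoms $P_k,\neg P_k$ for each $k\in A$.
Put $\El(\tau)=\El(N)=A$ and, by recursion on the nesting of $k$,
\[
\El(P_k)=\{(l,f)\mid l\in J,\ f:\El(k)\to J\}.
\]
The new negated atoms have no elements.
This frame is exclusive and exhaustive.
By the proof of Law~\ref{sat} it suffices to satisfy the three theories. We tag the functions denoted by their operators with $\forall$.

Let $x=_Xy$ denote $\top$ if the two values are equal, and $\bot$ otherwise.
Transport the arithmetic operations along a bijection between $\mathbb N$ and the countably infinite set $\El(N)$.
Let $\mathbb P$ denote $k\mapsto P_k$, and let membership of $u$ in $(l,f)$ denote $f(u)$.
Let comprehension send $p$ to $(\top,f)$, where $f(u)=\top$ iff $p\cdot u$ is true.
By Law~\ref{val}($ii$), each remaining declaration has a true type, because it expresses a true statement about equality, natural numbers or characteristic functions.
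\end{proof}

\subsection{The paradox of the substitution schemes}
In this subsection we assume the casting schemes.
\emph{Closed} now means that only axiom variables occur free.
All instances we use have closed indices and no parameters, and they are declared in the order in which they are needed.
The operator $\neg$ is not used.

A valid expression \emph{holds} if it has an element in the current context.
Table~\ref{t.d} provides natural deduction for implication, conjunction and both quantifiers over arbitrary valid expressions, and we use it in the usual way.
In $\db$, each protected definition is annotated with the type of its first component.
We abbreviate
\[
\no a:=[a\fun\ff],\qquad a\iffo b:=[[a\fun b],[b\fun a]],\qquad g\circ f:=[x:A](g\,(f\,x)),
\]
where $A$ is the domain of $f$. For $x,y:A$ we put
\[
x\sqsubseteq y:=[q:[A\fun\tau]][(q\,x)\fun(q\,y)].
\]
This relation is reflexive and transitive.
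Every $f:[A\fun D]$ preserves it, as we see by instantiating $q$ with $q'\circ f$.

\begin{law}[Monotone comprehension]\label{mono}
Let $A$ be closed and valid, and let $\varphi(x)$ be valid under the axioms and $x:A$.
Suppose that $x\sqsubseteq y$ and $\varphi(x)$ imply $\varphi(y)$, for all $x,y:A$.
Then there is a closed $\widehat\varphi:[A\fun\tau]$ such that $(\widehat\varphi\,y)\iffo\varphi(y)$ holds for all $y:A$.
\end{law}
\begin{proof}
Under $y:A$ consider
\begin{align*}
\Phi(y)&:=[x!A][h!\varphi(x)][q:[A\fun\tau]][(q\,x)\fun(q\,y)],\\
E&:=[x:A][h:\varphi(x)][q:[A\fun\tau]][(q\,x)\fun\tau].
\end{align*}
From $(q\,y):\tau$, four uses of (\emph{abs}) give $\Phi(y):E$.
The variable $y$ does not occur in $E$, so $E$ is closed and valid.
Put $\widehat\varphi:=[y:A](C_E\,\Phi(y))$.
Then $(C^+_E\,\Phi(y))$ and $(C^-_E\,\Phi(y))$ prove $(\widehat\varphi\,y)\iffo\Phi(y)$.
Finally, $\Phi(y)$ says that $\varphi(x)$ holds for some $x\sqsubseteq y$.
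It follows from $\varphi(y)$ by reflexivity, and it implies $\varphi(y)$ by assumption.
\end{proof}

We now represent a proposition by a pair of members of $\tau$, the first equivalent to the refutation of the second:
\[
\Omega:=[X!\tau][Y!\tau](X\iffo\no Y),\qquad |\omega|:=\omega.1\quad\text{for }\omega:\Omega.
\]

\begin{law}[Comprehension into $\Omega$]\label{omega}
\leavevmode
\begin{itemize}
\item[$i$:] For $\omega,\omega':\Omega$, $\omega\sqsubseteq\omega'$ implies $|\omega|\iffo|\omega'|$.
\item[$ii$:] For closed valid $A,D$ and closed $r,s:[A\fun[D\fun\Omega]]$, there is a closed $c:[A\fun\Omega]$ such that for all $x:A$
\[
|(c\,x)|\iffo[y:D][\,|(r\,x\,y)|\fun\no|(s\,x\,y)|\,].
\]
\end{itemize}
\end{law}
\begin{proof}
\emph{Part $i$.}
Instantiating $q$ with $[z:\Omega]z.1$ shows that $|\omega|$ implies $|\omega'|$.
Instantiating it with $[z:\Omega]z.2.1$ shows that $\omega.2.1$ implies $\omega'.2.1$.
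So from $|\omega'|$ we obtain in turn $\no(\omega'.2.1)$, $\no(\omega.2.1)$ and $|\omega|$, using $\omega'.2.2$ and $\omega.2.2$.

\emph{Part $ii$.}
Let $\varphi(x):=[y!D][\,|(r\,x\,y)|,|(s\,x\,y)|\,]$ and $\psi(x):=\no\varphi(x)$.
Since functions preserve $\sqsubseteq$, part $i$ shows that $x\sqsubseteq x'$ implies $\varphi(x)\iffo\varphi(x')$.
Hence Law~\ref{mono} applies to both $\varphi$ and $\psi$.
Under $x:A$ we thus have an element $e$ of $(\widehat\psi\,x)\iffo\no(\widehat\varphi\,x)$. Put
\[
c:=[x:A]\bigl[X\doteq(\widehat\psi\,x),\
[Y\doteq(\widehat\varphi\,x),\,e:(\widehat\psi\,x)\iffo\no Y]\ :\ [Y!\tau](X\iffo\no Y)\bigr].
\]
Then $c:[A\fun\Omega]$ and $|(c\,x)|\eqv(\widehat\psi\,x)$.
This is equivalent to $\no\varphi(x)$, and so to the required formula.
\end{proof}

The rest of the argument adapts Coquand's form~\cite{Coq} of the Reynolds--Hurkens paradox.
The type $V$, the map $\iota$, and steps (a) to (e) below are his.
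We use $\Omega$ for the propositions and replace one of his conversions by a substitution axiom.

\begin{law}[Inconsistency of either substitution scheme]\label{paradox}
In $\dc^R$ and $\db^R$, the casting schemes together with $C^{++}$, or together with $C^{--}$, are inconsistent, already without parameters.
\end{law}
\begin{proof}
Write $P(A):=[A\fun\Omega]$ and $T(A):=P(P(A))$.
For $f:[A\fun D]$ and $u:T(A)$ put $f_*u:=[q:P(D)](u\;(q\circ f))$, which has type $T(D)$.
By $\beta$-reduction, $g_*(f_*u)\eqv(g\circ f)_*u$. Let
\[
V:=[X:\tau][[T(X)\fun X]\fun X],\qquad K:=T(V).
\]
The expression $K$ is valid in the empty context. Let $K'$ be a type of it there, and define
\begin{align*}
B&:=(C_{K'}\,K)&&:\ \tau,\\
\mathit{in}&:=(C^+_{K'}\,K)&&:\ [K\fun B],\\
\mathit{out}&:=(C^-_{K'}\,K)&&:\ [B\fun K],\\
\iota&:=[u:K][X:\tau][f:[T(X)\fun X]]\bigl(f\ (([v:V](v\,X\,f))_*u)\bigr)&&:\ [K\fun V],\\
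g&:=[w:T(B)]\bigl(\mathit{in}\ ((\iota\circ\mathit{out})_*w)\bigr)&&:\ [T(B)\fun B],\\
\sigma&:=[v:V](\mathit{out}\,(v\,B\,g))&&:\ [V\fun K],\\
\delta&:=\iota\circ\sigma&&:\ [V\fun V].
\end{align*}
With $m:=[v:V](v\,B\,g)$ we have $\iota\circ\mathit{out}\circ m\eqv\delta$. So for $u:K$,
\[
(\sigma\,(\iota\,u))\eqv(\mathit{out}\,(g\,(m_*u)))\eqv(\mathit{out}\,(\mathit{in}\,(\delta_*u))).
\]
The element $(C^{++}_{K',\tau}\,K)$ shows that $z\sqsubseteq(\mathit{out}\,(\mathit{in}\,z))$ for all $z:K$, and $(C^{--}_{K',\tau}\,K)$ shows the converse relation.
In either case take $z=\delta_*u$, apply the function $[w:K](w\,p)$ for $p:P(V)$, and use Law~\ref{omega}($i$). This gives
\begin{equation}\label{e1}
|(\sigma\,(\iota\,u)\,p)|\iffo|(u\,(p\circ\delta))|.
\end{equation}
For $u=(\sigma\,x)$ it becomes
\begin{equation}\label{e2}
|(\sigma\,(\delta\,x)\,p)|\iffo|(\sigma\,x\,(p\circ\delta))|.
\end{equation}
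Two uses of Law~\ref{omega}($ii$) give closed $p_0:P(V)$ and $u_0:K$ with
\begin{align*}
|(p_0\,x)|&\iffo[p:P(V)][\,|(p\,(\delta\,x))|\fun\no|(\sigma\,x\,p)|\,],\\
|(u_0\,p)|&\iffo[x:V][\,|(p\,x)|\fun\no|(\sigma\,x\,p)|\,].
\end{align*}
Put $x_0:=(\iota\,u_0)$. The following hold for all $x:V$ and $p:P(V)$.
\begin{itemize}
\item[(a)] \emph{$|(p_0\,x)|$ implies $|(p_0\,(\delta\,x))|$.}
Assume $|(p\,(\delta\,(\delta\,x)))|$ and $|(\sigma\,(\delta\,x)\,p)|$.
By (\ref{e2}) we have $|(\sigma\,x\,(p\circ\delta))|$.
Instantiating $|(p_0\,x)|$ with $p\circ\delta$ yields $\ff$.
\item[(b)] \emph{$|(u_0\,p)|$ implies $|(u_0\,(p\circ\delta))|$.}
Assume $|(p\,(\delta\,x))|$ and $|(\sigma\,x\,(p\circ\delta))|$.
By (\ref{e2}) we have $|(\sigma\,(\delta\,x)\,p)|$.
Instantiating $|(u_0\,p)|$ with $(\delta\,x)$ yields $\ff$.
\item[(c)] \emph{$|(u_0\,p)|$ implies $\no|(p\,x_0)|$.}
By (b) and (\ref{e1}) we have $|(\sigma\,x_0\,p)|$. Instantiate $|(u_0\,p)|$ with $x_0$.
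\item[(d)] \emph{$|(u_0\,p_0)|$ holds.}
Assume $|(p_0\,x)|$ and $|(\sigma\,x\,p_0)|$.
By (a) we have $|(p_0\,(\delta\,x))|$.
Instantiating $|(p_0\,x)|$ with $p_0$ yields $\ff$.
\item[(e)] \emph{$|(p_0\,x_0)|$ holds.}
Assume $|(p\,(\delta\,x_0))|$ and $|(\sigma\,x_0\,p)|$.
By (\ref{e1}) we have $|(u_0\,(p\circ\delta))|$.
Then (c) for $p\circ\delta$ yields $\ff$.
\end{itemize}
Applying (c) for $p_0$ to (d) and (e) gives an element of $\ff$.
\end{proof}

\subsection{Putting things together}

\begin{law}[Consistency with axioms]\label{main}
Let $R\subseteq\{6,\dots,10\}$ and let $S$ be an admissible set of the schemes of Definition~\ref{d.ax}.
In each of $\dc^R$ and $\db^R$, with or without parameters, $S$ is inconsistent if and only if at least one of the following holds:
\begin{itemize}
\item[$i$:] $S$ contains $C^{++}$ or $C^{--}$;
\item[$ii$:] $S$ contains $\neg^+$, and $6\in R$;
\item[$iii$:] $S$ contains $\neg^+$ and $\neg^-$, and $R\neq\emptyset$.
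\end{itemize}
\end{law}
\begin{proof}
We first derive $\ff$ without parameters. Case $i$ is Law~\ref{paradox}.
For the other two cases consider the valid expressions
\[
e_6=\tau,\quad e_7=[x\doteq\tau,\tau:\tau],\quad e_8=\injl\tau\tau,\quad
e_9=\injr\tau\tau,\quad e_{10}=\case{[x:\tau]x}{[x:\tau]x},
\]
where $e_7$ carries the annotation $\tau$ in $\db$.
If $i\in R$ and $e=e_i$, then $\neg e\eqv e$.
So any $s:e$ gives $(\neg^+_{e,\ff}\,\injl s\ff\;s):\ff$.
In case $ii$ take $e=s=\tau$.
In case $iii$ take any $i\in R$ and put $I:=[x:e]x$.
Then $I:[\neg e\fun e]$ by (\emph{conv}), and $s:=(\case II\,(\neg^-_{e,e}\,I))$ has type $e$.

Now suppose that none of the three conditions holds.
We apply Law~\ref{sat}, which allows parameters.
If $\neg^+\notin S$, use $\mathcal P^\omega$.
If $\neg^+\in S$ and $\neg^-\notin S$, then $6\notin R$, and we use $\mathcal K^\omega$.
If $S$ contains both negation schemes, then $R=\emptyset$, and we use $\mathcal B^\omega$.
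\end{proof}

\section{Comparison to other work and possible extensions}\label{s.rel}

\subsection{Semantics}
Weber maps $\dc$ into the untyped $\lambda$-calculus \cite[Appendix B]{W24}.
His maps erase negation and identify the two abstractions, and he notes that they do not recover consistency.
Barendregt and Rezus~\cite{BR} give a domain semantics for classical Automath.
A partial set-theoretic interpretation that is invariant under reduction is a familiar device for calculi with separate $\lambda$ and $\Pi$; see Werner~\cite{Wer} and Miquel and Werner~\cite{MW}.
Our tags allow one value to act as both a function and a type, and give negation a meaning on all values.

Sokolov and Kuklev~\cite{SK} study a pure type system with a circular axiom whose sorts are not closed under products.
They prove strong normalization and give a model in ZF with the generalized continuum hypothesis.
Their system has separate binders, and it has neither reduction rules for negation nor casts.

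The frames $\mathcal K$ and $\mathcal P$ are modelled on Kleene's strong three-valued logic and on Priest's logic of paradox~\cite{Pri}.
The use of invariance under permutations to exclude closed proofs, as in Law~\ref{empty}, goes back to L\"auchli~\cite{Lau}.

\subsection{Normalization}
For $\dc$, Law~\ref{sn} is Weber's theorem~\cite{W20}. The new case is $\db$ with the unrestricted rule (\emph{case}).
Weber's argument assigns a syntactic norm to each expression, and in $\db$ the two branches of a valid case distinction may have results of different norms.
In our semantics the branches need not agree in any way.
Computability is due to Tait~\cite{Tai}, and Law~\ref{comp} follows Girard's conditions on reducibility~\cite{GLT}.
The pattern of deriving termination from definedness in a model appears in Coquand and Spiwack~\cite{CS}, who build on work of U.~Berger.

\subsection{Paradoxical extensions by casting}
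Weber shows that a \emph{reduction rule} cancelling $C^-$ against $C^+$ is paradoxical \cite[Section 5.4]{W24}, and he uses the substitution schemes in its place \cite[Section 3.10]{W24}.
Law~\ref{paradox} shows that the replacement is inconsistent as well.
That suitable retractions suffice for Hurkens' paradox~\cite{Hur} is known from Geuvers~\cite{Geu} and Spiwack~\cite{Spi}.
These arguments, like Coquand's~\cite{Coq}, work with propositions that are closed under implication in every context.
Laws~\ref{mono} and~\ref{omega} replace this assumption, so that closed instances of a single substitution scheme suffice.

\subsection{Further axioms}
Law~\ref{main} classifies whole schemes.
It does not say which individual instances of the substitution schemes are harmless, such as those used for cartesian products in~\cite{W24}.
By Law~\ref{sound}, any such collection can be shown consistent in $\dc^R$ by giving a frame that respects $R$, satisfies the collection, and does not make $\ff$ true.

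\end{document}
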